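# Relax-and-Sparsify Algorithms for Ridge Regression under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Li showed that ridge regression with at most $k$ features and a data matrix of rank $r\le k$ can be approximated within the factor $k/(k-r+1)$. We ask what replaces $k$ when the selected features must be independent in a matroid. We achieve the same ratio for every matroid, with $k$ equal to the girth minus one. We then show that the worst-case gap of the convex relaxation is governed by one combinatorial parameter $\eta$. The gap is at least $1+\eta$, with equality for partition matroids. It is at most $1+\eta/(1-2\sqrt\eta)$ when $\eta<1/4$, and it is always bounded by a function of $\eta$ alone.

## 1 Introduction

Feature selection is often subject to more than a total budget. There may be a quota for each data source, the quotas may be nested, or the selected pairwise interactions may have to form a forest. In each case the feasible supports are the independent sets of a matroid $\mathcal M$ on $[p]$. This leads to the problem
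$$
\mathrm V_{\rm opt}:=\min_{\beta\in\mathbb R^p}\Big\{\tfrac1n\|y-X\beta\|^2+\lambda\|\beta\|^2:\ \operatorname{supp}(\beta)\text{ is independent in }\mathcal M\Big\}, \tag{1}
$$
where $X\in\mathbb R^{n\times p}$ has rank at most $r$, $y\ne0$, and $\lambda>0$.

For the constraint $\|\beta\|_0\le k$, Yi and Li [18] obtained the ratio $k/(k-r+1)$, which holds for all $X$, $y$ and $\lambda$. Their algorithm solves a convex relaxation with $k$ lowered by $r-1$. Separate quotas can be lowered in the same way, but a general matroid has no parameter to lower. We therefore ask: *which matroids admit a data-independent guarantee, and what determines its value?*

The number $k$ has two meanings under a cardinality constraint. It is the size of the largest feasible support, and it is the largest size at which every support is feasible. A matroid separates the two. We show that the first controls the sparsity of the relaxation, while the second controls the approximation ratio.

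### 1.1 Literature review

We discuss earlier work under three headings.

*Convex Relaxations.* The relaxation in [18] uses the $k$-support norm [3]. Its matroid analogue is one of the norms that Obozinski and Bach [14] associate with submodular functions. We determine how far this relaxation can be from (1) on low-rank data.

*Sparsity Bounds.* Askari, d'Aspremont and El Ghaoui [4] matched the relaxed value with $k+r+2$ features, and [18] gives the tight number $k+r-1$. Low-dimensional faces of matroid polytopes are known to be nearly integral [10]. Our sparsity bound combines these two ideas.

*Approximation Algorithms.* Guarantees for matroid-constrained regression have relied on weak submodularity [8, 15]. They measure the improvement over the empty model and depend on the conditioning of the data. In that framework, the standard greedy algorithm has no constant ratio [16]. In experimental design, matroid constraints have been studied for determinants [12]. For the minimum eigenvalue and related objectives, there is an approximation scheme with running time $p^{O(r\log r/\varepsilon^2)}$ [7]. The ratio $k/(k-r+1)$ also appears in A-optimal design with repetitions [13].

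We know of no earlier data-independent ratio for (1) over general matroids with running time polynomial in $r$. Our algorithms build on the backward elimination analysis of [5, 9], which concerns cardinality constraints. Note that large girth does not always act like a large budget: it gives no improvement for prophet inequalities [2].

### 1.2 Contributions and Organization

Let $k+1$ be the girth of $\mathcal M$, that is, the size of its smallest circuit. Our results are as follows.

(i) **Sparsity bound.** Some optimal solution of the relaxation is supported on an independent set together with at most $r-1$ further features.

(ii) **Approximation algorithms.** For $k\ge r$, *Reweighted Elimination* is deterministic, runs in polynomial time, and has ratio at most $k/(k-r+1)$. The randomized *Unbiased Elimination* gets arbitrarily close to the ratio $1+\eta/(1-2\sqrt\eta)$ when $\eta<1/4$. The parameter $\eta$ is given in Definition 1, and can be smaller than $k/(k-r+1)-1$ by a factor of $r-1$.

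(iii) **The gap of each matroid.** The worst-case gap is finite exactly when $k\ge r$. It equals $1+\eta$ for partition matroids and $1+\eta+O(\eta^{3/2})$ for all matroids as $\eta\to0$. Over any family of matroids and ranks, it is bounded exactly when $\eta$ is bounded.

*Organization:* Section 2 treats the relaxation and Section 3 the algorithms. Section 4 characterizes the gap, and Section 5 concludes. Two proofs are given in Appendix A.

*Notation:* Norms are Euclidean, $X_i$ is the $i$-th column of $X$, and $1_S$ is the indicator vector of $S$. For a vector $z$, we write $z(S)=\sum_{i\in S}z_i$. The matroid is given by an independence oracle. It has rank function $\operatorname{rk}$ and nullity $\nu(S)=|S|-\operatorname{rk}(S)$. We assume that it has no loops and at least one circuit. Deleting an element that lies in a circuit of $S$ preserves the rank and lowers the nullity by one. Finally, $\mathrm V(S)$ is the minimum ridge objective over vectors supported on $S$.

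## 2 Convex Relaxation and Sparsity Bound

This section introduces the relaxation, bounds its worst-case gap from below, and shows that it has a nearly feasible optimal solution.

### 2.1 Convex Relaxation

The convex hull of the indicator vectors of independent sets is
$$
P(\mathcal M)=\{z\ge0:\ z(C)\le\operatorname{rk}(C)\text{ for all }C\}.
$$
With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define
$$
\phi(\beta):=\min_{z\in P(\mathcal M)}\sum_i\frac{\beta_i^2}{z_i},\qquad
\mathrm V_{\rm rel}:=\min_\beta\ \tfrac1n\|y-X\beta\|^2+\lambda\phi(\beta). \tag{2}
$$
We have $\phi(\beta)\ge\|\beta\|^2$, with equality when the support is independent. Hence $\mathrm V_{\rm rel}\le\mathrm V_{\rm opt}$. Under a cardinality constraint, $\phi$ is the squared $k$-support norm.

The *worst-case gap* $\Gamma(\mathcal M,r)$ is the supremum of $\mathrm V_{\rm opt}/\mathrm V_{\rm rel}$ over all instances with matroid $\mathcal M$ and $\operatorname{rank}X\le r$.

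### 2.2 Rank Profile and Lower Bound

**Definition 1 (Rank profile).** For $j\ge1$, let
$$
k_j:=\min\{\operatorname{rk}(S):\ \nu(S)=j\},
$$
with $k_j=\infty$ if there is no such set. Then $k=k_1\le k_2\le\cdots$. For $k\ge r\ge2$, let
$$
\eta:=\max_{1\le j\le r-1}\frac{j}{k_j-r+1},\qquad \theta:=\frac{\eta}{1+\eta}.
$$

The numbers $k_j+j$ are known in coding theory as generalized Hamming weights [17]. Under a cardinality constraint with $p\ge k+r-1$, we have $1+\eta=k/(k-r+1)$. In general, every set $C$ of nullity $j\in[r-1]$ satisfies
$$
|C|-r+1\ \ge\ k_j+j-r+1\ \ge\ j/\theta. \tag{3}
$$

**Proposition 1.** *If $k\ge r\ge2$, then $\Gamma(\mathcal M,r)\ge1+\eta$. If $k<r$, then $\Gamma(\mathcal M,r)=\infty$.*

*Proof.* See Appendix A.1. ∎

### 2.3 Sparsity Bound and Sparsification Algorithm

We use a standard uncrossing argument, as in [10].

**Lemma 1.** *For any matroid, let $z$ be a vertex of the intersection of its polytope with an affine subspace $H$ of codimension at most $d$. Then $\nu(\operatorname{supp}z)\le d$.*

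*Proof.* Let $A=\operatorname{supp}z$, and call $C\subseteq A$ tight if $z(C)=\operatorname{rk}(C)$. By submodularity, tight sets are closed under union and intersection. Take a maximal chain $\emptyset=C_0\subsetneq\dots\subsetneq C_h$ of tight sets. Every tight set $C$ is a union of blocks $C_a\setminus C_{a-1}$, since otherwise $C\cup C_h$ or some $C_{a-1}\cup(C\cap C_a)$ would extend the chain. As $z$ is positive on $A$, the ranks along the chain strictly increase. Thus $h\le\operatorname{rk}(A)$.

Suppose $|A|>h+d$. Then some nonzero $u$ supported on $A$ is parallel to $H$ and sums to zero on each block. For small $\varepsilon$, both $z\pm\varepsilon u$ are nonnegative and satisfy the rank inequalities for subsets of $A$, which imply the others. This is impossible for a vertex. ∎

**Algorithm 1: Sparsification**

1. **Input:** $\beta$ and $z\in P(\mathcal M)$ with $v:=X\beta\ne0$ and $\Phi:=\sum_i\beta_i^2/z_i<\infty$.
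2. Set $a_i=\beta_i/z_i$, and find an optimal vertex $(w,s)$ of
$$
\max\Big\{2\Phi s-\sum_ia_i^2w_i:\ \sum_ia_iw_iX_i=sv,\ \ w\in P(\mathcal M)\Big\}.
$$
3. **Return** $\bar\beta$, where $\bar\beta_i=a_iw_i/s$.

**Theorem 1.** *The output of Algorithm 1 satisfies*
$$
X\bar\beta=X\beta,\qquad\phi(\bar\beta)\le\Phi,\qquad\nu(\operatorname{supp}\bar\beta)\le r-1.
$$
*In particular, (2) has an optimal solution whose support has nullity at most $r-1$.*

*Proof.* The pair $(z,1)$ is feasible with value $\Phi$. Hence
$$
0\le\sum_ia_i^2w_i\le(2s-1)\Phi\le s^2\Phi .
$$
This gives $s>0$, $X\bar\beta=v$ and $\phi(\bar\beta)\le\Phi$. Since $v$ is a nonzero vector in the column space of $X$, the equality constraints determine $s$ from $w$ and confine $w$ to a subspace of codimension at most $r-1$. Lemma 1 bounds the nullity.

For the last claim, apply the algorithm to an optimal solution of (2). If that solution has $X\beta=0$, then the zero vector is optimal. ∎

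For $r=1$ the relaxation is therefore exact.

*Remark 1.* For rational data, the ellipsoid method solves Step 2 in polynomial time and solves (2) to any prescribed accuracy [11]. Algorithm 1 does not need an optimal input. For an approximate one, the guarantees below hold with $\mathrm V_{\rm rel}$ replaced by the value of that input.

## 3 Relax-and-Sparsify Approximation Algorithms

From now on, let $k\ge r\ge2$. Let $\bar\beta$ be the optimal solution from Theorem 1, and set $A=\operatorname{supp}\bar\beta$ and $v=X\bar\beta$. We may assume $v\neq0$. It remains to delete $\nu(A)\le r-1$ features so that no circuit survives. We give two ways to do this, neither of which needs to compute $k$ or $\eta$.

### 3.1 Properties of Minimum-Norm Solutions

For weights $w\ge0$, let
$$
f(w):=\min\Big\{\sum_i\beta_i^2/w_i:\ X\beta=v\Big\}\in(0,\infty],\qquad f(S):=f(1_S).
$$
We have $f(A)\le\phi(\bar\beta)$, and $f(S)\ge f(A)$ for every $S\subseteq A$. Hence
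$$
\mathrm V(S)\le\tfrac1n\|y-v\|^2+\lambda f(S)\le\frac{f(S)}{f(A)}\,\mathrm V_{\rm rel}. \tag{4}
$$
It is thus enough to control the growth of $f$. To this end, consider the subspace
$$
L_S:=\{\beta:\ \operatorname{supp}\beta\subseteq S,\ X\beta\in\mathbb Rv\}.
$$
Let $G^S$ be the orthogonal projector onto $L_S$, and let $\ell^S\in[0,1]^p$ be its diagonal. We omit the superscript when $S$ is clear.

**Lemma 2.** *The following hold for every $S\subseteq[p]$.*

(i) *For $C\subseteq S$, we have $\ell^S(C)\ge|C|-r+1$, and $\ell^C\le\ell^S$ entrywise.*

(ii) *If $\ell_i>0$, then $G^{S\setminus i}=G-Ge_ie_i^\top G/\ell_i$. For $\beta\in L_S$, the vector $h=\beta_iGe_i/\ell_i$ satisfies $\|h\|^2=\beta_i^2/\ell_i$ and $\beta-h\in L_{S\setminus i}$.*

(iii) *Let $b$ attain $f(S)<\infty$, let $S'\subseteq S$, and let $\beta\in L_{S'}$. Then*
$$
X\beta=\frac{b^\top\beta}{\|b\|^2}\,v\qquad\text{and}\qquad
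\frac{f(S)}{f(S')}\ge\frac{2b^\top\beta-\|\beta\|^2}{\|b\|^2}.
$$

*Proof.* We have $\operatorname{tr}G=\dim L_S\ge|S|-r+1$, and each $\ell_i$ is at most one. Together with $L_C\subseteq L_S$, this gives (i). Part (ii) holds because $L_{S\setminus i}$ is the orthogonal complement of $Ge_i$ in $L_S$, and $\|Ge_i\|^2=\ell_i$.

For (iii), write $X\beta=sv$. The vector $\beta-sb$ is supported on $S$ and lies in the kernel of $X$, so it is orthogonal to $b$. Thus $s=b^\top\beta/\|b\|^2$. If $s=0$, the inequality is trivial. Otherwise $f(S')\le\|\beta\|^2/s^2$, and we use $(b^\top\beta)^2/\|\beta\|^2\ge2b^\top\beta-\|\beta\|^2$. ∎

Applying (ii) to $b$ and then (iii) to $b-h$ bounds the cost of one deletion:
$$
\frac{f(S)}{f(S\setminus i)}\ge1-\frac{b_i^2}{\ell_i\|b\|^2}. \tag{5}
$$

### 3.2 Reweighted Elimination Approximation Algorithm

The first algorithm pays for each deletion by raising the weights of the candidates for that deletion.

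**Lemma 3.** *Let $f(w)<\infty$, $C\subseteq\operatorname{supp}w$ and $m:=|C|-r+1\ge2$. Obtain $\tilde w$ from $w$ by multiplying the entries in $C$ by $m/(m-1)$. Then some $i\in C$ satisfies $f(\tilde w-\tilde w_ie_i)\le f(w)$.*

*Proof.* Let $S=\operatorname{supp}w$. After rescaling the columns of $X$, we may assume $\tilde w=1_S$, so that $w_i=1-1/m$ on $C$. Let $b$ attain $f(S)$. Every solution of $X\beta=v$ supported on $S$ has $b^\top\beta=\|b\|^2$. By Cauchy–Schwarz, $\|b\|^4\le f(w)\sum_iw_ib_i^2$. Equivalently,
$$
\frac{f(S)}{f(w)}\le1-\frac{\|b_C\|^2}{m\|b\|^2}.
$$
Since $\ell(C)\ge m$, some $i\in C$ has $\ell_i>0$ and $b_i^2/\ell_i\le\|b_C\|^2/m$. For this index, (5) gives $f(S\setminus i)\le f(w)$. ∎

Recall that two elements lie in the same connected component of a matroid when some circuit contains both.

**Algorithm 2: Reweighted Elimination**

1. Set $S=A$ and $w=1_A$.
2. **While** $S$ is dependent:
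   - Choose a connected component $C$ of $\mathcal M|S$ that contains a circuit.
   - Multiply the weights in $C$ by $1+1/(|C|-r)$.
   - Choose $i\in C$ minimizing $f(w-w_ie_i)$. Set $w_i=0$ and delete $i$ from $S$.
3. **Return** the ridge solution on $S$.

**Theorem 2.** *Algorithm 2 runs in polynomial time and returns a feasible solution with $\mathrm V(S)\le\rho\,\mathrm V_{\rm rel}$, where*
$$
\rho:=\prod_{j=1}^{r-1}\Big(1+\frac1{k_j+j-r}\Big)\le\min\Big\{\frac{k}{k-r+1},\ (1+\eta)(r-1)^\theta\Big\}.
$$
*For a partition matroid, $\rho$ can be replaced by $1+\eta$.*

*Proof.* Every element of $C$ lies in a circuit, so there are exactly $\nu(A)$ iterations. Each requires only matroid oracle calls and linear algebra. Since $|C|\ge k+1>r$, Lemma 3 applies and $f(w)$ does not increase over an iteration. At termination, therefore,
$$
f(S)\le\|w\|_\infty f(w)\le\|w\|_\infty f(A).
$$

Fix a surviving feature. The chosen components that contain it are nested, and their nullities are distinct numbers in $[\nu(A)]$. A component of nullity $j$ has at least $k_j+j$ elements. Hence $\|w\|_\infty\le\rho$, and (4) gives the guarantee.

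Replacing each $k_j$ by $k$ makes the product telescope to $k/(k-r+1)$. By (3), the $j$-th factor is also at most $(1-\theta/j)^{-1}$. Since $1-\theta/j\ge(1-1/j)^\theta$, every $j_0\ge1$ satisfies
$$
\prod_{j=1}^{j_0}(1-\theta/j)^{-1}\le(1+\eta)\,j_0^{\theta}. \tag{6}
$$

Finally, let $\mathcal M$ be a partition matroid. Suppose a group with quota $\kappa$ has $\kappa+j$ features in $A$, where $j\ge1$. Its survivors end with weight
$$
\prod_{a=1}^j\Big(1+\frac1{\kappa+a-r}\Big)=1+\frac{j}{\kappa-r+1}.
$$
This is at most $1+\eta$, because $j\le r-1$ and $k_j\le\kappa$. ∎

### 3.3 Unbiased Elimination Approximation Algorithm

The excess $\rho-1$ can be of order $\eta\log r$. The analysis has to allow each deletion to shift the coefficients onto the features that are still in circuits.

To prevent this drift, we make the coefficient vector a martingale. Each step either deletes a feature or moves slightly in the opposite direction. Unbiased steps along minimum-norm directions are also used, for a different purpose, in the Gram–Schmidt walk [6].

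**Algorithm 3: Unbiased Elimination**

1. **Input:** $q\in(0,1)$. Set $S=A$ and $\beta=b$, where $b$ attains $f(A)$.
2. **While** $S$ is dependent:
   - Let $C$ be the union of the circuits contained in $S$.
   - Among $i\in C$ with $\ell^S_i>0$, choose one minimizing $\beta_i^2/\ell^S_i$. Set $h=\beta_iG^Se_i/\ell_i^S$.
   - With probability $q$, set $\beta\leftarrow\beta-h$ and delete $i$ from $S$. Otherwise, set $\beta\leftarrow\beta+\frac q{1-q}h$.
3. **Return** the ridge solution on $S$.

By Lemma 2, an eligible index always exists and $\beta$ stays in $L_S$. The expected number of iterations is $\nu(A)/q$.

For a given run, let $S_j$ be the current set when the nullity is $j$. Let $C_j$ be the union of its circuits, and write $\ell^j=\ell^{S_j}$. The next lemma charges the deletions to the features, with no feature charged more than $\eta$. The charges are chosen after the run is complete.

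**Lemma 4.** *There are vectors $\omega^j\ge0$ supported on $C_j$, for $j\in[\nu(A)]$, such that $(\omega^j)^\top\ell^j=1$ for every $j$ and $\sum_j\omega^j_i\le\eta$ for every $i$.*

*Proof.* We construct the vectors in increasing order of $j$. Before step $j$, we maintain that $W=\sum_{a<j}\omega^a$ has entries at most $\eta$ and satisfies $W^\top\ell^j\le(j-1)(1+\eta)$.

The set $C_j$ has nullity $j$. By Lemma 2(i) and (3), $\eta\,\ell^j(C_j)\ge j(1+\eta)$. Hence
$$
R:=\sum_{i\in C_j}(\eta-W_i)\ell^j_i\ge1+\eta .
$$
Set $\omega^j_i=(\eta-W_i)/R$ on $C_j$. The entries of $W+\omega^j$ are at most $\eta$, and adding $\omega^j$ raises the inner product with $\ell^j$ by one. By Lemma 2(ii), $\ell^{j+1}-\ell^j$ is nonnegative with sum one. Passing to $\ell^{j+1}$ therefore adds at most $\eta$, as required. ∎

**Theorem 3.** *Suppose $\eta_q:=\eta/(1-q)<1/4$. Then Algorithm 3 returns a feasible solution with*
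$$
\mathbb E\Big[\frac{\mathrm V_{\rm rel}}{\mathrm V(S)}\Big]\ge\frac1{1+\Lambda},\qquad\text{where }\ \Lambda:=\frac{\eta_q}{1-2\sqrt{\eta_q}}.
$$

*Proof.* By (4), it suffices to bound $\mathbb E[f(A)/f(S)]$. We may rescale $v$ so that $\|b\|=1$. Let $\beta^t$ be the vector after $t$ iterations, kept constant after termination. Let $\delta_t=\|h\|^2$ in iteration $t$, with $\delta_t=0$ after termination.

The sequence $\beta^t$ is a martingale, and the conditional second moment of its $t$-th increment is $\frac q{1-q}\delta_t$. The value $\delta_t$ is determined before the coin is tossed. Thus, for any fixed $N$,
$$
\Lambda_N:=\mathbb E\|\beta^N\|^2-1=\frac1{1-q}\,\mathbb E\sum_{t\le N}\delta_t\,\mathbf 1\{\text{iteration }t\text{ deletes}\}.
$$
This is finite, since $N$ iterations have finitely many outcomes.

Let $M_i^t=\max_{u\le t}|\beta_i^u|$. Suppose iteration $t\le N$ deletes a feature at nullity $j$. The selection rule gives $\delta_t\ell^j_i\le(M_i^N)^2$ for all $i\in C_j$, so $\delta_t\le\sum_i\omega_i^j(M_i^N)^2$. There is only one deletion at each nullity. Lemma 4 now yields
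$$
\Lambda_N\le\eta_q\,\mathbb E\|M^N\|^2. \tag{7}
$$

Next we use a sharp form of Doob's inequality (see [1]), whose short proof we include. For each coordinate,
$$
(M_i^t)^2-(M_i^{t-1})^2\le2|\beta_i^t|\,(M_i^t-M_i^{t-1}).
$$
Since $|\beta^t_i|$ is a submartingale, we may replace $|\beta_i^t|$ by $|\beta_i^N|$ after taking expectations. Summing over $t$ and using $\mathbb E|\beta_i^N|\ge|b_i|$ gives
$$
\mathbb E(M_i^N)^2\le2\,\mathbb E\big[|\beta_i^N|M_i^N\big]-b_i^2 .
$$
Equivalently, $\mathbb E(M_i^N-|\beta_i^N|)^2\le\mathbb E(\beta_i^N)^2-b_i^2$. Summing over $i$ and applying the triangle inequality, we obtain
$$
\big(\mathbb E\|M^N\|^2\big)^{1/2}\le\sqrt{1+\Lambda_N}+\sqrt{\Lambda_N}.
$$
With (7), this implies $(1-\sqrt{\eta_q})^2\Lambda_N\le\eta_q(1+\Lambda_N)$, that is, $\Lambda_N\le\Lambda$.

The martingale is therefore bounded in $L^2$. Its final value $\beta\in L_S$ has $\mathbb E\beta=b$ and $\mathbb E\|\beta\|^2\le1+\Lambda$. Applying Lemma 2(iii) to $\beta/(1+\Lambda)$ gives
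$$
\mathbb E\Big[\frac{f(A)}{f(S)}\Big]\ge\frac2{1+\Lambda}-\frac{1+\Lambda}{(1+\Lambda)^2}=\frac1{1+\Lambda}.\qquad∎
$$

*Remark 2.* By Markov's inequality, a run has relative gap $1-\mathrm V_{\rm rel}/\mathrm V(S)$ at most $(1+q)\Lambda/(1+\Lambda)$ with probability at least $q/2$. Independent repetitions make the failure probability exponentially small.

## 4 Worst-Case Gap of the Relaxation

For $\eta\ge1/4$, the upper bounds obtained so far can grow with $r$. Our last theorem removes this dependence. Its bound is of qualitative interest only.

**Theorem 4.** *If $k\ge r\ge2$, then $\Gamma(\mathcal M,r)\le\exp\big(52(1+\eta)^3\big)$.*

*Proof.* See Appendix A.2. ∎

**Corollary 1.** *Let $k\ge r\ge2$ and $\Gamma=\Gamma(\mathcal M,r)$.*

(i) *If $\mathcal M$ is a partition matroid or $r=2$, then $\Gamma=1+\eta$.*

(ii) *If $\eta<1/4$, then*
$$
1+\eta\ \le\ \Gamma\ \le\ 1+\frac{\eta}{1-2\sqrt\eta}.
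$$

(iii) *Over any family of such pairs $(\mathcal M,r)$, the gap $\Gamma$ is bounded if and only if $\eta$ is bounded.*

*Proof.* Proposition 1 gives all the lower bounds. The upper bounds follow, respectively, from Theorem 2, from Theorem 3 with $q\to0$, and from Theorem 4. ∎

*Example 1 (The three bounds differ).* Take the graphic matroid of $r-1$ cycles of length $k+1$ glued along one common edge. Then $k_j=j(k-1)+1$ and $\eta=1/(k-r+1)$. Let $k=2r$ and $r\to\infty$. The ratio $k/(k-r+1)$ tends to $2$, and the product in Theorem 2 is $1+\Theta(\log r/r)$. By Corollary 1(ii), the true gap is $1+(1+o(1))/r$.

*Example 2 (The matroid assumption matters).* Take $N$ copies each of $e_1$ and $e_2$, and let $y=e_1+e_2$. Allow a support if it has at most $k$ features or uses only one kind, where $2\le k<N$. The vector $z=\frac12\mathbf 1$ is a convex combination of feasible supports, so the relaxation over their convex hull has value at most $4\lambda/N$. As $\lambda\to0$, the optimum is at least $(4-o(1))\lambda/k$. The gap is thus unbounded at $r=2$, although every support of size $k$ is feasible.

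## 5 Conclusion

The ratio of Yi and Li extends to all matroids through the girth, and the rank profile determines the gap of each matroid to first order. The loss enters the upper bounds only through (4). They therefore also hold for any nonnegative convex loss of $X\beta$, such as the logistic loss. We have not determined whether $\Gamma(\mathcal M,r)=1+\eta$ for every matroid.

## References

1. Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W., Temme, J.: A trajectorial interpretation of Doob's martingale inequalities. Ann. Appl. Probab. 23 (2013)
2. Alon, N., Gravin, N., Pollner, T., Rubinstein, A., Wang, H., Weinberg, S.M., Zhang, Q.: A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions. ITCS (2025)
3. Argyriou, A., Foygel, R., Srebro, N.: Sparse prediction with the $k$-support norm. NeurIPS (2012)
4. Askari, A., d'Aspremont, A., El Ghaoui, L.: Approximation bounds for sparse programs. arXiv:2102.06742 (2021)
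5. Avron, H., Boutsidis, C.: Faster subset selection for matrices and applications. SIAM J. Matrix Anal. Appl. 34 (2013)
6. Bansal, N., Dadush, D., Garg, S., Lovett, S.: The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC (2018)
7. Brown, A., Laddha, A., Singh, M.: Maximizing the minimum eigenvalue in constant dimension. arXiv preprint (2024)
8. Chen, L., Feldman, M., Karbasi, A.: Weakly submodular maximization beyond cardinality constraints: does randomization help greedy? ICML (2018)
9. de Hoog, F.R., Mattheij, R.M.M.: Subset selection for matrices. Linear Algebra Appl. 422 (2007)
10. Grandoni, F., Ravi, R., Singh, M., Zenklusen, R.: New approaches to multi-objective optimization. Math. Program. 146 (2014)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
12. Madan, V., Nikolov, A., Singh, M., Tantipongpipat, U.: Maximizing determinants under matroid constraints. FOCS (2020)
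13. Nikolov, A., Singh, M., Tantipongpipat, U.: Proportional volume sampling and approximation algorithms for A-optimal design. SODA (2019)
14. Obozinski, G., Bach, F.: Convex relaxation for combinatorial penalties. arXiv:1205.1240 (2012)
15. Thiery, T., Ward, J.: Two-sided weak submodularity for matroid constrained optimization and regression. COLT (2022)
16. Ward, J., Feldman, M.: On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008 (2026)
17. Wei, V.K.: Generalized Hamming weights for linear codes. IEEE Trans. Inf. Theory 37 (1991)
18. Yi, S., Li, Y.: Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738 (2026)

## A Proofs

### A.1 Proof of Proposition 1

The construction adapts the integrality gap example for A-optimal design in [13]. Suppose $k\ge r-1\ge1$, and fix $j\in[r-1]$ with $k_j<\infty$. Let $\kappa=k_j-r+1\ge0$, and take a set $D$ of rank $k_j$ and nullity $j$. Choose $T\subseteq D$ of size $r-1$ that contains the complement of a basis of $D$. Then $B=D\setminus T$ is independent and has $\kappa+j$ elements.

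Set $n=r$. Let every column in $B$ equal $e_1$, let the columns in $T$ be $e_2,\dots,e_r$, and let all other columns be zero. For small $\varepsilon>0$, set
$$
y=(1,\varepsilon,\dots,\varepsilon)^\top,\qquad\lambda=\varepsilon^3 .
$$

A support that misses an element of $T$ has value at least $\varepsilon^2/r$. An independent support that contains $T$ has at most $\kappa$ elements of $B$. Minimizing over their coefficients shows that its value is at least $\lambda/(\kappa+r\lambda)$. Hence
$$
\frac{\mathrm V_{\rm opt}}\lambda\ge\min\Big\{\frac1{r\varepsilon},\ \frac1{\kappa+r\varepsilon^3}\Big\}.
$$

The vector $z=(1-\varepsilon)1_B+\frac{\varepsilon}{r-1}1_T$ lies in $P(\mathcal M)$, because $B$ and all singletons are independent. Taking $\beta_i=1/|B|$ on $B$ and $\beta_i=\varepsilon$ on $T$ fits $y$ exactly, so
$$
\frac{\mathrm V_{\rm rel}}\lambda\le\frac1{(1-\varepsilon)(\kappa+j)}+(r-1)^2\varepsilon .
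$$

Letting $\varepsilon\to0$ gives $\Gamma\ge1+j/\kappa$ if $\kappa>0$, and $\Gamma=\infty$ if $\kappa=0$. The first claim follows by maximizing over $j$. If $k<r$, use the construction with rank $k+1$ and $j=1$. ∎

### A.2 Proof of Theorem 4

Let $d=r-1$ and $\mu=1/(1+\eta)=1-\theta$. We may assume that $A$ is dependent and that the vector $b$ attaining $f(A)$ has norm one. For $i\in S$, define
$$
\tau_i^S:=1-\ell_i^S,\qquad\sigma(S):=\sum_{i\in S}\ell_i^S\tau_i^S .
$$
By Lemma 2(i), $\tau^S(S)\le d$, and each $\tau_i^S$ can only grow as $S$ shrinks.

The proof has three steps. We first make the nullity small compared with $\sigma$. We then delete features while keeping $\sigma$ large, which makes the deletions cheap. Algorithm 2 performs the last few deletions.

**Step I: reduce the nullity by linear programming.** Let $T$ consist of $d$ elements of $A$ with the largest values $\tau^A_i$. This set is independent. Put $J=A\setminus T$ and $a=\tau^A(J)$, and let $\mathcal N=(\mathcal M|A)/T$. By (3), $\operatorname{rk}(U\cup T)-d\ge\mu|U|$ for every $U\subseteq J$. Thus $\mu1_J\in P(\mathcal N)$.

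Write $G=G^A$. The matrix $I-G_{JJ}$ is positive semidefinite with trace $a$. The eigenvectors of $G_{JJ}$ with eigenvalue below $1/2$ therefore span a space $E$ of dimension at most $2a$. For $x\in\mathbb R^J$, let $Qx=G_{\cdot J}G_{JJ}^{+}x\in L_A$, where $+$ denotes the pseudoinverse. If $x\perp E$, then $Qx$ agrees with $x$ on $J$, and
$$
\|Qx\|^2=x^\top G_{JJ}^+x\le2\|x\|^2 .
$$

Define $x(z)_i=(z_i-\mu)b_i$ for $i\in J$. Let $z$ be an optimal vertex of
$$
\max\Big\{\sum_{i\in J}\tau_i^Az_i:\ z\in P(\mathcal N),\ \ x(z)\perp E,\ \ b^\top Qx(z)=0\Big\}.
$$
The point $\mu1_J$ is feasible, so the optimal value is at least $\mu a$. Let $B=T\cup\operatorname{supp}z$. Lemma 1 gives $\nu(B)\le2a+1$.

The vector $\beta=\mu b+Qx(z)$ has $\beta_i=z_ib_i$ on $J$, so it lies in $L_B$. It satisfies $\|\beta\|^2\le\mu^2+2\le3$, and $X\beta=\mu v$ by Lemma 2(iii). Hence $f(B)\le3/\mu^2$.

To bound $\sigma(B)$, let $T'$ consist of $d$ elements of $B$ with the largest values $\tau_i^B$, and let $c$ be the smallest of these values. Since $\ell^B(T')=d-\tau^B(T')\ge\tau^B(B\setminus T')$, we have
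$$
\sigma(B)\ge c\,\ell^B(T')+(1-c)\,\tau^B(B\setminus T')\ge\tau^B(B\setminus T').
$$
Monotonicity, the choice of $T$, and $z\le1$ now give
$$
\sigma(B)\ge\tau^A(B\setminus T')\ge\tau^A(B\setminus T)\ge\mu a .
$$

**Step II: delete while preserving $\sigma$.** Let $\alpha=1-\sqrt\theta\ge\mu/2$ and $\nu_0=\nu(B)$. If $\nu_0\le2/\alpha$, skip this step. Otherwise $\nu_0\ge3$, so $a\ge\nu_0/3$ and $\sigma(B)\ge\mu\nu_0/3$.

Starting from $B$, consider a current set $S$ of nullity $j>2/\alpha$, and let $C$ be the union of its circuits. The quantities $G,\ell,\tau$ now refer to $S$. By (3), $\ell(C)\ge j/\theta$. Also $\tau(S\setminus C)\le d-|C|+\ell(C)\le\ell(C)$, and therefore
$$
\sigma(S)\le\ell(C)+\tau(S\setminus C)\le2\ell(C). \tag{8}
$$

Let $u$ attain $f(S)$. For indices with $\ell_i>0$, set
$$
\xi_i=\frac{u_i^2}{\ell_i\|u\|^2},\qquad\zeta_i=\frac{\sum_{h\in S}\tau_hG_{hi}^2}{\ell_i\,\sigma(S)} .
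$$
By (5), deleting $i$ multiplies $1/f$ by at least $1-\xi_i$. It lowers $\ell_h$ by $G_{hi}^2/\ell_i$ and does not lower $\tau_h$, so it multiplies $\sigma$ by at least $1-\zeta_i$.

Both $\sum_i\ell_i\xi_i$ and $\sum_i\ell_i\zeta_i$ are at most one, the latter because $G^2=G$. We can thus delete some $i\in C$ with
$$
\alpha\xi_i+(1-\alpha)\zeta_i\le\frac1{\ell(C)}\le\frac{(1-\alpha)^2}{j}. \tag{9}
$$
Repeat this until the nullity is at most $2/\alpha$.

By (9), $1-\zeta_i\ge1-(1-\alpha)/j\ge(1-1/j)^{1-\alpha}$. Hence the set of nullity $j$ satisfies
$$
\sigma(S)\ge\frac{\mu\nu_0}3\Big(\frac j{\nu_0}\Big)^{1-\alpha}.
$$
By (8) and (9), each deletion has $\xi_i\le1/2$ and $\xi_i\le2/(\alpha\sigma(S))$. The sum of the $\xi_i$ over all deletions is therefore at most
$$
\frac6{\alpha\mu\nu_0}\sum_{j=1}^{\nu_0}\Big(\frac{\nu_0}j\Big)^{1-\alpha}\le\frac6{\alpha^2\mu}\le\frac{24}{\mu^3}.
$$
Since $(1-\xi)^{-1}\le e^{2\xi}$ on $[0,1/2]$, this step multiplies $f$ by at most $\exp(48/\mu^3)$.

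**Step III: finish with Algorithm 2.** The remaining nullity is at most $2/\alpha\le4/\mu$. By the proof of Theorem 2 and (6), Algorithm 2 reaches an independent set while multiplying $f$ by at most $4/\mu^2$. Combining the three steps with (4) gives
$$
\frac{\mathrm V_{\rm opt}}{\mathrm V_{\rm rel}}\le\frac{12}{\mu^4}\exp\Big(\frac{48}{\mu^3}\Big)\le\exp\Big(\frac{52}{\mu^3}\Big).\qquad∎
$$
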